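# LEARNING-RATE REVERSAL: SHARP LIMITS OF WEIGHT SHRINKING IN SPLIT FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Split Federated Learning (SFL) with client-specific cut layers trains one server-side model on several groups of clients. PyramidSFL damps this training by shrinking each server-side layer after every step, by an amount that grows with the disagreement between the groups' gradients. This paper asks which learning rates are compatible with that rule when the layer is followed by normalization. Under persistent noise and disagreement, the usual advice is reversed. Every non-summable schedule below a sharp threshold collapses the weights to zero, and no bounded non-summable schedule lets their direction converge. Growing schedules work when the initial norm is large. For $\eta_t\propto t^a$ with $0<a<1/2$, the effective step size is *inversely* proportional to $\eta_t$, and $a\ge1/2$ gives the standard non-convex rate up to a logarithm. No non-summable schedule, even an adaptive one, restores the $1/t$ rate near a nondegenerate minimizer. The excess loss $e_t$ satisfies $\limsup\sqrt t\,e_t\ge\sigma/4$, where $\sigma^2$ is the gradient variance, however weak the shrinking is. One extra factor of $\eta_t$ in the rule removes the reversal.

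## 1 INTRODUCTION

Split Federated Learning (Thapa et al., 2022) trains the first layers of a network on clients and the rest on a server. PyramidSFL (Anonymous, 2027) gives each client its own cut layer and stacks the resulting activation groups into one server-side model. To limit conflict between the groups, it rescales each server-side layer by a factor $\psi\le1$ after every step. The factor decreases as the groups' gradients move apart, with the aim of making the update more conservative.

The convergence theorem of that paper omits this mechanism. Its experiments use ResNets, whose convolutions are normally followed by batch normalization. Rescaling such a layer leaves the network unchanged but enlarges every later gradient. It therefore enlarges the measured disagreement, which strengthens the next shrinking step. This feedback leads to our question: *Which learning-rate schedules allow a normalized layer to converge under disagreement-driven shrinking, and how fast can it converge?*

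Existing theory for normalized layers treats no shrinking (Arora et al., 2019) or a prescribed weight decay (Wan et al., 2021; Li et al., 2022). In those settings a small learning rate is safe. Here the shrinking is of first order in the learning rate and strengthens as the norm falls, while the norm growth that opposes it is of second order. Our contributions are as follows:

- We find a sharp *lower* stability threshold for the learning rate. Collapse at small learning rates also occurs with momentum and weight decay.
- We prove two lower bounds on the effective step size that hold for every adaptive schedule. We then determine the asymptotics of all polynomially growing schedules, which shows that the constants in both bounds are optimal.
- We show that any amount of shrinking forces an excess loss of order $t^{-1/2}$ infinitely often, with a constant that depends only on the noise. We also give a server-side repair.

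## 2 WEIGHT-SHRINKING DYNAMICS

Consider a server-side layer that lies deeper than every cut, so that round-end aggregation does not change it. Let $\mathbf w_t\ne\mathbf 0$ be its weights at step $t=1,2,\dots$, counted across rounds from the end of warm-up. Cut group $l$ supplies a fraction $p_{l,t}$ of the stacked batch. Let $\ell_{l,t}$ be its mini-batch loss as a function of this layer. Unless stated otherwise, the rest of the network may evolve arbitrarily.

**Shrinking Rule.** With $\mathbf g_{l,t}=\nabla\ell_{l,t}(\mathbf w_t)$, the mean gradient and the discrepancy are

$$\bar{\mathbf g}_t=\sum_lp_{l,t}\mathbf g_{l,t},\qquad \rho_t=\sum_lp_{l,t}\|\mathbf g_{l,t}-\bar{\mathbf g}_t\|.$$

For a strength $\beta>0$, Equations 6–7 of Anonymous (2027) give

$$\mathbf w_{t+1}=\psi_t(\mathbf w_t+\Delta_t),\qquad \psi_t=\frac{\|\mathbf w_t\|}{\|\mathbf w_t\|+\beta\rho_t\|\Delta_t\|}.\tag{1}$$

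Except in Proposition 2.5, the step is $\Delta_t=-\eta_t\bar{\mathbf g}_t$. The learning rate $\eta_t>0$ may be any function of the history $\mathcal F_t$ before the step-$t$ mini-batches are drawn. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Problem Formulation.** Define

$$r_t=\|\mathbf w_t\|,\quad \mathbf u_t=\frac{\mathbf w_t}{r_t},\quad \mathbf h_t=r_t\bar{\mathbf g}_t,\quad G_t=\|\mathbf h_t\|,\quad R_t=r_t\rho_t,\quad \gamma_t=\frac{\eta_t}{r_t^2}.$$

Let $\theta_t$ be the angle between $\mathbf u_t$ and $\mathbf u_{t+1}$, and put $v_t=\mathbb E_t[G_t^2]$ and $m_t=\mathbb E_t[R_tG_t]$. The following assumptions hold throughout.

**Assumption 2.1** (Scale invariance)**.** *Each $\ell_{l,t}$ is differentiable at $\mathbf w_t$, and $\ell_{l,t}(s\mathbf w)=\ell_{l,t}(\mathbf w)$ for all $s>0$.*

**Assumption 2.2** (Bounded, persistent gradients)**.** *$G_t\le\bar G$ and $v_t\ge\underline v>0$.*

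**Assumption 2.3** (Bounded, persistent disagreement)**.** *$0<\underline R\le R_t\le\bar R$.*

By Assumption 2.1, the network depends only on $\mathbf u_t$. The quantities $\mathbf h_t$ and $R_t$ are the gradient and discrepancy at $\mathbf u_t$, and $\gamma_t$ is the effective step size on the unit sphere. The lower bounds express that mini-batch noise and data heterogeneity do not vanish. We set $r_*=\beta\underline R$. All proofs are in Appendix A.

### 2.1 Bounded Learning Rates

**Theorem 2.4** (Collapse threshold)**.** *Let $\eta_*=3\sqrt3\,\beta^2\underline R^2/\bar G$. Almost surely:*

*(a) If $\sum\eta_t=\infty$ and $\limsup\eta_t<\eta_*$, then $r_t\to0$ and $\limsup\theta_t=\pi/2$. If also $\liminf\eta_tG_t>0$, then $\theta_t\to\pi/2$ and $r_t=\exp(-\Omega(2^t))$.*

*(b) For every constant learning rate $\eta$ and all large $t$,*
$$\gamma_t\ge\frac{\beta^2\underline R^2}{2\bar G^2\,\eta}.$$

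*Part (a) is false if $3\sqrt3$ is replaced by any larger constant.*

Part (a) covers every decaying schedule with $\sum\eta_t=\infty$. The next result covers the optimizer used in the PyramidSFL experiments and gives a finite horizon.

**Proposition 2.5** (Momentum and weight decay)**.** *Let $\Delta_t=-\eta_t\mathbf b_t$, where $\mathbf b_t=\mu\mathbf b_{t-1}+\bar{\mathbf g}_t+\lambda\mathbf w_t$, $\mathbf b_0=\mathbf 0$, $0\le\mu<1$ and $\lambda\ge0$. Let $\eta_t$ be nonincreasing, with*
$$\eta_1(\bar G/r_*+\lambda r_1)\le(1-\mu)^2r_*/4.$$
*Suppose the weights never equal $\mathbf 0$. If $\sum_{t\le n}\eta_tG_t>5r_1^3/r_*$, then $r_t<r_*$ for all $t\ge n$. If $\sum\eta_t=\infty$, then almost surely $r_t\to0$ and $\|\Delta_t\|/r_t$ is unbounded.*

### 2.2 Arbitrary Learning Rates

The direction can converge only if $\theta_t\to0$. Let
$$\mathcal A=\Big\{\sum\eta_t=\infty\ \text{ and }\ \theta_t\to0\Big\}.$$
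The first condition is the usual one that prevents a schedule from simply stopping the training.

**Theorem 2.6** (Lower bounds for every schedule)**.** *Almost surely on $\mathcal A$, we have $\gamma_t\to0$, $\sum\gamma_t^2=\infty$, and*

$$\limsup_{t\to\infty}\ \eta_t\gamma_t\frac{v_t^2}{m_t^2}\ge4\beta^2,\qquad\quad \limsup_{t\to\infty}\ t\,\gamma_t^2v_t\ge1.\tag{2}$$

Since $m_t/v_t\ge\underline R/\bar G$, the first inequality forces $\sup\eta_t=\infty$. Thus **convergence requires an unbounded learning rate**. The effective steps also cannot satisfy the Robbins–Monro condition $\sum\gamma_t^2<\infty$, even if the schedule observes $r_t$ and compensates for it.

### 2.3 Growing Learning Rates

Let $\eta_t=At^a$ with $A,a>0$, and put $c=\min\{a,1/2\}$. Let $z(v,m)$ be the unique positive root of

$$D(z;v,m)=(a+\tfrac12)\mathbf 1_{a\ge1/2}+2\beta A^{-1/2}m\,z^{3/2}\,\mathbf 1_{a\le1/2}-vz^2.\tag{3}$$

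Write $v_-,m_-$ for the lower limits of $v_t,m_t$, and $v_+,m_+$ for their upper limits.

**Theorem 2.7** (Reversal)**.** *The event $\mathcal S=\{\sup_tt^c\gamma_t<\infty\}$ has probability tending to one as $r_1\to\infty$. Almost surely on $\mathcal S$,*
$$0<z(v_+,m_-)\le\liminf t^c\gamma_t\le\limsup t^c\gamma_t\le z(v_-,m_+).$$
*In particular, if $v_t\to v$ and $m_t\to m$, then*

$$\gamma_t\sim\frac{4\beta^2m^2}{v^2\,\eta_t}\quad(a<\tfrac12),\qquad\quad \gamma_t\sim\sqrt{\frac{a+1/2}{v\,t}}\quad(a>\tfrac12).\tag{4}$$

Every $a<1/2$ attains the first constant in (2), and $a\downarrow1/2$ approaches the second. Some condition on $r_1$ is necessary, because $r_1<r_*$ causes collapse under every non-summable schedule (Lemma A.2).

**Corollary 2.8** (Non-convex rate)**.** *Suppose the trained parameters are finitely many such layers, each updated by (1) with $\eta_t=At^a$. Let $\mathfrak L$ be $C^2$ at nonzero weights and scale invariant in each layer. Let $\mathbf u_t$ collect the layer directions, and assume $\mathbb E_t\mathbf h_t^k=\nabla_k\mathfrak L(\mathbf u_t)$ for each layer $k$. Almost surely, if $\mathcal S$ holds for every layer, then*

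$$\frac1n\sum_{t\le n}\|\nabla\mathfrak L(\mathbf u_t)\|^2=\begin{cases}O(n^{-a}),&a<1/2,\\ O(n^{-1/2}\log n),&a\ge1/2.\end{cases}$$

### 2.4 The Cost in Loss

Take the setting of Corollary 2.8 with one trained layer and an arbitrary schedule. Let $\mathbf u^*$ be a critical point whose Hessian is positive definite on $(\mathbf u^*)^\perp$. Define the excess loss and a weighted mean of $\sqrt t\,e_t$ by

$$e_t=\mathfrak L(\mathbf u_t)-\mathfrak L(\mathbf u^*),\qquad \mathcal E_n=\frac{\sum_{t\le n}\gamma_te_t}{\sum_{t\le n}\gamma_tt^{-1/2}}.$$

Let $\mathcal C$ be the event that $\sum\eta_t=\infty$, $\mathbf u_t\to\mathbf u^*$ and $v_t\to\sigma^2$.

**Theorem 2.9** (Optimal rate under shrinking)**.**

*(a) For every schedule, almost surely on $\mathcal C$,*
$$\limsup_{t\to\infty}\sqrt t\,e_t\ \ge\ \limsup_{n\to\infty}\mathcal E_n\ \ge\ \frac\sigma4.$$

*(b) For $\eta_t=At^a$ with $a>1/2$, almost surely on $\mathcal C\cap\mathcal S$, we have $\mathcal E_n\to\frac\sigma4\sqrt{a+1/2}$.*

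*(c) Suppose that, for some $\delta>0$, $\mathbf u^*$ is the only critical unit vector with $\mathfrak L\le\mathfrak L(\mathbf u_1)+\delta$. For $\eta_t=At^a$, the probability of $\mathcal S\cap\{\mathbf u_t\to\mathbf u^*\}$ tends to one as $r_1\to\infty$.*

Hence $\sigma/4$ is the optimal constant for $\mathcal E_n$. It does not depend on $\beta$, on the size of the disagreement, or on the curvature. With $\beta=0$, the choice $\eta_t=\gamma_tr_t^2$ realizes any effective schedule, including the classical $\gamma_t\propto1/t$ with its $1/t$ rate.

## 3 EXAMPLES AND COMPARISONS

**Constant Magnitudes.** Suppose $G_t\equiv G$, $R_t\equiv R$ and $\eta_t\equiv\eta$, and put $\Lambda=\eta G/(\beta R)^2$. By (7) below, a norm $r$ is stationary exactly when $q=\beta R/r$ solves
$$\Lambda q(1-q^2)=2,$$
and then $\theta=2\arctan q$. Solutions exist exactly when $\Lambda\ge3\sqrt3$. As $\Lambda\to\infty$, the smaller solution gives $\theta\sim4\beta^2R^2/(\eta G)$. In this regime, halving the learning rate doubles the rotation per step.

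**An Instance of All Assumptions.** Take three equal groups with
$$\ell_{l,t}(\mathbf w)=-\langle\mathbf y+\mathbf s_l+\boldsymbol\xi_t,\mathbf w\rangle/\|\mathbf w\|.$$
Here $\mathbf y\neq\mathbf 0$, the offsets $\mathbf s_l$ sum to zero and are not all parallel, and the $\boldsymbol\xi_t$ are independent uniform unit vectors in $\mathbb R^d$. With $P_t$ the projection onto $\mathbf u_t^\perp$,
$$R_t=\tfrac13\sum_l\|P_t\mathbf s_l\|,\qquad v_t=\|P_t\mathbf y\|^2+1-1/d.$$
Assumptions 2.1–2.3 hold on the whole sphere. Theorem 2.9 applies with $\mathbf u^*=\mathbf y/\|\mathbf y\|$, $\sigma^2=1-1/d$ and any $\mathbf u_1\ne-\mathbf u^*$. Both $v_t$ and $m_t$ converge when $\mathbf u_t$ does, so this instance also realizes (4).

**A Repair.** FedLWS (Shi et al., 2025), from which (1) is adapted, measures the discrepancy of *updates* rather than gradients. For a single step this is $\eta_t\rho_t$. Restoring that factor removes the reversal.

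**Proposition 3.1.** *Replace $\rho_t$ by $\eta_t\rho_t$ in (1). If $3\beta\bar R\bar G\sum_t\eta_t^2<r_1^3$, then $r_t\to r_\infty\in(0,\infty)$, so $\gamma_t\sim\eta_t/r_\infty^2$.*

Table 1: Effective step size of a normalized layer.

| Shrinking rule | Schedule | Effective step | Reference |
|---|---|---|---|
| Weight decay $\lambda$ | constant, $\lambda\eta$ small | $\Theta(\sqrt{\lambda\eta})$ | Li et al. (2022) |
| Update discrepancy | square-summable | $\Theta(\eta_t)$ | Proposition 3.1 |
| Gradient discrepancy | constant, $\eta<\eta_*$ | tends to $\infty$ | Theorem 2.4 |
| Gradient discrepancy | $At^a$, $a<1/2$ | $\Theta(\beta^2/\eta_t)$ | Theorem 2.7 |

## 4 RELATED WORK

**Weight Shrinking in Federated Learning.** Li et al. (2023) identified the benefit of shrinking the aggregated model and learned the factor on proxy data. Shi et al. (2025) introduced the closed-form, layer-wise factor. PyramidSFL applies it at every step and computes it from the gradients of cut groups. The SFL convergence bounds of Han et al. (2024) and Anonymous (2027) do not include shrinking. We know of no earlier analysis of the long-run behavior of (1).

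**Scale-invariant Optimization.** The effective step size goes back to van Laarhoven (2017). Arora et al. (2019) proved that normalized layers converge without learning-rate tuning, and our descent inequality follows their use of orthogonality. The closest results are those of Wan et al. (2021) and Li et al. (2022), who prove norm equilibrium under constant weight decay. Li & Arora (2020) showed that weight decay can be *replaced* by a growing learning rate, whereas under (1) growth is necessary. Graldi et al. (2026) study the rotation induced by a schedule, and Apte (2026) studies weight decay scaled by the learning rate. In these works the decay factor is prescribed, so it does not respond to the norm. Lemma A.3 is a standard exponential drift argument in the style of Hajek (1982). Equation (14) is a pathwise form of a fluctuation–dissipation relation (Yaida, 2019).

## 5 CONCLUSION

On a normalized layer, shrinking by gradient discrepancy reverses the role of the learning rate. Small rates collapse the layer, convergence needs unbounded rates, and the loss cannot stay below order $t^{-1/2}$.

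The results assume exact scale invariance, so they ignore the stabilizing constant inside normalization. They do not cover layers that are also averaged with client copies, or blocks shrunk jointly with their normalization gains. For momentum we prove only collapse. The loss bound holds infinitely often and does not exclude a better error at one chosen horizon. Nothing here contradicts the finite runs reported for PyramidSFL, since plain SGD obeys $r_{n+1}^3\ge r_1^3-3\beta\bar R\sum_{t\le n}\eta_tG_t$ and collapse can therefore be slow.

## AI USE STATEMENT

This paper was written by a language model. It reports no numerical experiments.

## REFERENCES

Anonymous. PyramidSFL: Resource-aware split federated learning via adaptive model splitting. Submitted to *ICLR*, 2027.

A. Apte. Scale weight decay and train better. arXiv:2607.23777, 2026.

S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

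J. Graldi, A. Orvieto, and A. Koloskova. From learning rates to rotational schedules: Finite-horizon theory on the sphere. arXiv:2611.29579, 2026.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3), 1982.

P. Han, C. Huang, G. Tian, M. Tang, and X. Liu. Convergence analysis of split federated learning on heterogeneous data. *NeurIPS*, 2024.

Zexi Li, T. Lin, X. Shang, and C. Wu. Revisiting weighted aggregation in federated learning with neural networks. *ICML*, 2023.

Zhiyuan Li and S. Arora. An exponential learning rate schedule for deep learning. *ICLR*, 2020.

Zhiyuan Li, S. Bhojanapalli, M. Zaheer, S. Reddi, and S. Kumar. Robust training of neural networks using scale invariant architectures. *ICML*, 2022.

C. Shi, J. Li, H. Zhao, D. Guo, and Y. Chang. FedLWS: Federated learning with adaptive layer-wise weight shrinking. *ICLR*, 2025.

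C. Thapa, P. C. Mahawaga Arachchige, S. Camtepe, and L. Sun. SplitFed: When federated learning meets split learning. *AAAI*, 2022.

T. van Laarhoven. L2 regularization versus batch and weight normalization. arXiv:1706.05350, 2017.

R. Wan, Z. Zhu, X. Zhang, and J. Sun. Spherical motion dynamics. *NeurIPS*, 2021. arXiv:2006.08419.

D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. *ICLR*, 2019.

## A CONVERGENCE ANALYSIS OF WEIGHT SHRINKING

### A.1 Setup and Update Rules

Put $x_t=\|\Delta_t\|/r_t$ and $q_t=\beta R_t/r_t$, so that $\psi_t=1/(1+q_tx_t)$. Scale invariance gives $\mathbf h_t\perp\mathbf u_t$. For SGD we therefore have $x_t=\gamma_tG_t=\tan\theta_t$ and

$$\mathbf u_{t+1}=\frac{\mathbf u_t-\gamma_t\mathbf h_t}{\sqrt{1+x_t^2}},\qquad r_{t+1}=r_t\frac{\sqrt{1+x_t^2}}{1+q_tx_t},\qquad q_tx_t=\frac{\beta R_t\eta_tG_t}{r_t^3}.\tag{5}$$

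The inequalities $(1+qx)^2\le(1+q^2)(1+x^2)$ and $(1+y)^{-k}\ge1-ky$ yield

$$r_{t+1}^2\ge r_t^2-\beta^2\bar R^2,\qquad r_{t+1}^3\ge r_t^3-3\beta\bar R\,\eta_tG_t.\tag{6}$$

With $\Lambda_t=\eta_tG_t/(\beta R_t)^2$ we have $x_t=\Lambda_tq_t^2$, and so

$$\frac{r_t^2}{r_{t+1}^2}=1+\frac{q_tx_t}{1+x_t^2}\Big(2-\Lambda_tq_t(1-q_t^2)\Big).\tag{7}$$

### A.2 Auxiliary Bounds

**Lemma A.1** (Averaging)**.** *Let $\omega_t\ge0$ be $\mathcal F_t$-measurable, and let $Y_t$ be $\mathcal F_{t+1}$-measurable with $|Y_t|\le C$. Almost surely on $\{\sup\omega_t<\infty\}$,*
$$\sum_{t\le n}\omega_t(Y_t-\mathbb E_tY_t)=O(1)+o\Big(\sum_{t\le n}\omega_t^2\Big).$$
*If also $\sum\omega_t=\infty$ and $\liminf\mathbb E_tY_t>0$, then $\sum_{t\le n}\omega_tY_t\sim\sum_{t\le n}\omega_t\mathbb E_tY_t\to\infty$.*

*Proof.* Replace $\omega_t$ by $\min\{\omega_t,K\}$ for each integer $K$. The sum is then a square-integrable martingale with predictable variation at most $C^2\sum_{t\le n}\omega_t^2$. Such a martingale converges where its variation is finite, and is $o$ of its variation elsewhere (Williams, 1991, §§12.13–12.14). The last claim follows from $\omega_t^2\le K\omega_t$. □

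Since $\mathbb E_tG_t\ge\underline v/\bar G$, the choice $\omega_t=\min\{\eta_t,1\}$ shows that almost surely

$$\sum\eta_t=\infty\ \Longrightarrow\ \sum\eta_tG_t=\infty.\tag{8}$$

**Lemma A.2** (Absorbing ball)**.** *Let the steps $\Delta_t$ in (1) be arbitrary. If $r_s<r_*$, then $r_t$ is nonincreasing for $t\ge s$. If also $\sum\|\Delta_t\|=\infty$, then $x_t$ is unbounded and $r_t\to0$.*

*Proof.* Let $q=r_*/r_s>1$. While $r_t\le r_s$ we have $q_t\ge q$, and the triangle inequality gives
$$r_{t+1}\le r_t\frac{1+x_t}{1+qx_t}=r_t-\frac{(q-1)\|\Delta_t\|}{1+qx_t}.$$
Monotonicity follows by induction. If $x_t$ were bounded, summing would give $\sum\|\Delta_t\|<\infty$. Hence $x_t$ is unbounded. Each time $x_t\ge1$, the norm is multiplied by at most $2/(1+q)<1$, so $r_t\to0$. □

For SGD, $\|\Delta_t\|=\eta_tG_t/r_t$. By (8), the second hypothesis of Lemma A.2 then follows from the first and $\sum\eta_t=\infty$.

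**Lemma A.3** (Barrier)**.** *Let $Z_t$ and $\omega_t>0$ be adapted, let $B_t\in\mathcal F_t$, and let $\alpha_t=O(t^{-\epsilon})$ be deterministic and nonincreasing, with $\epsilon>0$. Suppose that for constants $C,\kappa>0$, on $B_t$,*
$$\omega_t\le\alpha_t,\qquad|Z_{t+1}-Z_t|\le C\omega_t,\qquad\mathbb E_t[Z_{t+1}-Z_t]\le-\kappa\omega_t.$$
*Say that a $\delta$-climb starts at $s$ if, for some $n>s$, the events $B_s,\dots,B_{n-1}$ hold and $Z_n-Z_s\ge\delta$. Then:*

*(i) A $\delta$-climb starts at $s$ with probability at most $\exp(-2\kappa\delta/(C^2\alpha_s))$. For every $\delta>0$, almost surely only finitely many $s$ start one.*

*(ii) Almost surely, if $B_t$ holds for all large $t$ and $\sum\omega_t=\infty$, then $Z_t\to-\infty$.*

*Proof.* Let $\nu=2\kappa/(C^2\alpha_s)$. For $t\ge s$, Hoeffding's lemma gives, on $B_t$,
$$\mathbb E_te^{\nu(Z_{t+1}-Z_t)}\le\exp(-\nu\kappa\omega_t+\nu^2C^2\omega_t^2/2)\le1.$$
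So $e^{\nu(Z_t-Z_s)}$, stopped when $B_t$ first fails, is a nonnegative supermartingale. Its maximal inequality gives the bound in (i), and Borel–Cantelli gives the rest. Part (ii) is Lemma A.1 with $Y_t=\mathbf 1_{B_t}(Z_t-Z_{t+1})/\omega_t$. □

### A.3 Proof of Theorem 2.4

*Part (a).* For some $\epsilon>0$ and all large $t$, we have $\Lambda_t\le(1-\epsilon)3\sqrt3$. Since $q(1-q^2)\le2/(3\sqrt3)$ for $q\ge0$, (7) gives

$$\frac{r_t^2}{r_{t+1}^2}\ge1+\frac{2\epsilon\,q_tx_t}{1+x_t^2}.\tag{9}$$

Thus $r_t$ is eventually nonincreasing. Suppose its limit is positive. Then $x_t$ is bounded, and $\sum q_tx_t=\infty$ by (5) and (8). The product of the factors in (9) diverges, a contradiction. Hence $r_t\to0$, and Lemma A.2 gives $\limsup\tan\theta_t=\infty$.

If $\liminf\eta_tG_t>0$, then $x_t=\eta_tG_t/r_t^2\to\infty$. Eventually $r_{t+1}\le2r_t/q_t\le2r_t^2/r_*$. So $2r_{t+1}/r_*\le(2r_t/r_*)^2$, which gives the stated decay.

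*Part (b).* Let $L=\eta\bar G/r_*$. If $r_t\ge L$, then $\Lambda_tq_t\le1$, so (9) holds with $\epsilon=1/2$. By the argument above, $r_t<L$ at some time.

If $r_*\le r_t<L$, then $r_{t+1}^2\le r_t^2+\eta^2\bar G^2/r_t^2\le2L^2$. If $r_t<r_*$ or $r_t\ge L$, then $r_{t+1}\le r_t$. Hence $r_t^2\le2L^2$ for all large $t$, which is the claim.

*Sharpness.* In the plane with polar angle $\varphi$, take two equal groups with losses $(G\pm R)\sin(6\varphi)/6$. Whenever $\varphi\in\frac\pi3\mathbb Z$, we have $G_t=G$ and $R_t=R$. Start at $\varphi=0$ and $r_1=\sqrt3\,\beta R$, with $\eta=3\sqrt3\,\beta^2R^2/G$. Then $q_1=1/\sqrt3$ and $x_1=\sqrt3$. By (5), the step rotates by $\pi/3$ and preserves the norm. This repeats forever, so there is no collapse at $\eta=\eta_*$. □

### A.4 Proof of Proposition 2.5

Let $d_t=\|\Delta_t\|$, $d_0=0$ and $H_t=\max\{0,\langle\mathbf w_t,\Delta_t\rangle\}$, so $H_1=0$. Since $\bar{\mathbf g}_{t+1}\perp\mathbf w_{t+1}$,
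$$\langle\mathbf w_{t+1},\Delta_{t+1}\rangle=\mu\frac{\eta_{t+1}}{\eta_t}\psi_t\big(\langle\mathbf w_t,\Delta_t\rangle+d_t^2\big)-\lambda\eta_{t+1}r_{t+1}^2.$$
Together with (1), this gives
$$H_{t+1}\le\mu H_t+\mu\psi_td_t^2,\qquad r_{t+1}^2\le\psi_tr_t^2+2H_t+\psi_td_t^2,\qquad(1-\psi_t)r_t^2=\psi_t\beta R_td_t.$$
The potential $\Phi_t=r_t^2+2H_t/(1-\mu)$ therefore satisfies

$$\Phi_{t+1}-\Phi_t\le-\psi_td_t\Big(\beta R_t-\frac{1+\mu}{1-\mu}d_t\Big).\tag{10}$$

Suppose $r_t\ge r_*$ for all $t\le n$. Fix $t\le n$ and assume inductively that $\Phi_i\le r_1^2$ for $i\le t$. Then $\|\mathbf b_t\|\le(\bar G/r_*+\lambda r_1)/(1-\mu)$, so $d_t\le(1-\mu)r_*/4$. The bracket in (10) is then at least $\beta R_t/2$.

Put $y=r_*d_t/r_t^2\le1/4$. Since $1-\psi_t\ge y/(1+y)\ge4y/5$, we get
$$\Phi_{t+1}-\Phi_t\le-\tfrac12(1-\psi_t)r_t^2\le-\tfrac25r_*d_t.$$
This closes the induction and gives $\sum_{t\le n}d_t\le5r_1^2/(2r_*)$.

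For every $t$, orthogonality also gives
$$\eta_tG_t/r_t\le\eta_t\|\bar{\mathbf g}_t+\lambda\mathbf w_t\|=\eta_t\|\mathbf b_t-\mu\mathbf b_{t-1}\|\le d_t+d_{t-1}.$$
Hence $\sum_{t\le n}\eta_tG_t\le5r_1^3/r_*$. The contrapositive and Lemma A.2 prove the first claim. If $\sum\eta_t=\infty$, then (8) makes $r_t$ eventually smaller than $r_*$, and the last display gives $\sum d_t=\infty$. Lemma A.2 proves the second claim. □

### A.5 Proof of Theorem 2.6

All statements in this subsection hold almost surely on $\mathcal A$.

*Preliminaries.* Suppose $\gamma_t>\epsilon$ infinitely often, for a rational $\epsilon>0$. By Lemma A.1 with $\omega_t=\mathbf 1_{\gamma_t>\epsilon}$, the average of $G_t$ over those times has a positive lower limit. This contradicts $x_t\to0$, so $\gamma_t\to0$.

Lemma A.2 and $x_t\to0$ show that $r_t\ge r_*$ for all $t$. Hence $q_t$ is bounded and $\psi_t\to1$. Put $\omega_t=\gamma_t/r_t$, so that $q_tx_t=\beta\omega_tR_tG_t$. If $\sum\omega_t=\infty$, then (5) and Lemma A.1 give

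$$\log\frac{r_{n+1}}{r_1}\le\frac12\sum_{t\le n}x_t^2-(1+o(1))\,\beta\sum_{t\le n}\omega_tm_t.\tag{11}$$

*Divergence of $\sum\gamma_t^2$.* Suppose this sum is finite. Then $r_t$ is bounded by (5), so $\sum\omega_t=\sum\eta_t/r_t^3=\infty$. Now (11) gives $r_t\to0$, a contradiction. By Lemma A.1,
$$\sum_{t\le n}x_t^2\sim V_n:=\sum_{t\le n}\gamma_t^2v_t\to\infty.$$

*First inequality.* Suppose that eventually $\eta_t\gamma_tv_t^2/m_t^2\le4\beta^2\kappa^2$, with $0<\kappa<1$. Since $\eta_t\gamma_t=(\gamma_tr_t)^2$, this reads
$$\tfrac12\gamma_t^2v_t\le\kappa\beta\,\omega_tm_t.$$
So $\sum\omega_t=\infty$, and the right side of (11) is at most $(\kappa-1+o(1))\beta\sum_{t\le n}\omega_tm_t$. This again contradicts $r_t\ge r_*$.

*A rotation budget.* Let $\Pi_t=\prod_{i<t}\cos\theta_i$, which is $\mathcal F_t$-measurable. Equation (5) gives $r_{t+1}\Pi_{t+1}=\psi_tr_t\Pi_t$, and $(1-\psi_t)r_t=\psi_t\beta R_tx_t$. Telescoping yields
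$$\beta\sum_{t\ge1}\psi_tR_tG_t\,\gamma_t\Pi_t\le r_1.$$
Since $\psi_t\to1$, Lemma A.1 gives $\sum\gamma_t\Pi_t<\infty$. Moreover,
$$\Pi_{n+1}^2\ge\exp\Big(-\sum_{t\le n}x_t^2\Big)=\exp\big(-(1+o(1))V_n\big).$$
If $\limsup V_n/\log n<1$, then $\Pi_t\ge t^{-1/2}$ eventually. We have proved

$$\limsup_n\frac{V_n}{\log n}<1\quad\Longrightarrow\quad\sum_t\frac{\gamma_t}{\sqrt t}<\infty.\tag{12}$$

*Second inequality.* Suppose that eventually $t\gamma_t^2v_t\le\kappa<1$. Then (12) applies. But $\gamma_t^2\le\gamma_t/\sqrt{\underline v\,t}$ eventually, so $\sum\gamma_t^2<\infty$, a contradiction. □

### A.6 Proof of Theorem 2.7

The function $D/z^2$ decreases strictly from $+\infty$ to $-v$. Hence $z(v,m)$ is well defined and continuous, with $D>0$ below it and $D<0$ above it.

Put $z_t=t^c\gamma_t$, $Z_t=\log z_t$ and $\alpha_t=t^{-2c}$, and note that $\sum\alpha_t=\infty$. By (5),

$$Z_{t+1}-Z_t=(a+c)\log(1+1/t)+2\log(1+q_tx_t)-\log(1+x_t^2),\tag{13}$$

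where
$$q_tx_t=\alpha_t\,t^{-(a-c)/2}\beta A^{-1/2}R_tG_tz_t^{3/2},\qquad x_t^2=\alpha_tG_t^2z_t^2.$$
Uniformly over any bounded range of $z_t$, with deterministic error bounds,
$$|Z_{t+1}-Z_t|\le C\alpha_t,\qquad\mathbb E_t[Z_{t+1}-Z_t]=\alpha_t\big(D(z_t;v_t,m_t)+o(1)\big).$$

*Probability of $\mathcal S$.* Choose $K$ such that $D(z;\underline v,\bar R\bar G)\le-2$ for $z\ge K$. Let $t_0=\lfloor r_1^{\min\{1,1/(a+c)\}}\rfloor$. For large $r_1$, (6) gives $r_t^2\ge r_1^2/2$ for $t\le t_0$, and hence $z_t\le2A/r_1\le K$.

For large $r_1$ and $t\ge t_0$, the increment of $Z_t$ is at most $1$ when $z_t\le e^3K$. Its conditional mean is at most $-\alpha_t$ on $B_t=\{K\le z_t\le e^3K\}$.

Suppose $z_t$ first exceeds $e^3K$ at time $n$, and let $s-1\ge t_0$ be the last earlier time with $z_{s-1}\le K$. Then a $2$-climb starts at $s$. Lemma A.3 with $\omega_t=\alpha_t$ gives
$$\mathbb P\Big(\sup_tz_t>e^3K\Big)\le\sum_{s>t_0}\exp(-4s^{2c}/C^2),$$
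which tends to zero as $r_1\to\infty$.

*Upper limit.* Fix positive rationals $K',v',m'$ and $\zeta>z(v',m')$. For large $t$, Lemma A.3 applies with
$$B_t=\{\zeta\le z_t\le K',\ v_t\ge v',\ m_t\le m'\}.$$
Suppose that eventually $z_t\le K'$, $v_t\ge v'$ and $m_t\le m'$. By part (ii), $z_t<\zeta$ infinitely often. The increments of $Z_t$ tend to zero, so $\limsup z_t>\zeta$ would require infinitely many $\delta$-climbs for some $\delta>0$. Part (i) excludes this. Taking all rational choices gives $\limsup z_t\le z(v_-,m_+)$ on $\mathcal S$.

*Lower limit.* Now fix $0<\zeta<z(v',m')$, and suppose that eventually $v_t\le v'$ and $m_t\ge m'$. We first show that $z_t>\zeta$ infinitely often. Assume that eventually $z_t\le\zeta$.

- If $a\ge1/2$, then $D(\cdot;v',m')$ has a positive minimum on $[0,\zeta]$. Lemma A.1 gives $Z_t\to\infty$.
- If $a<1/2$, write the last two terms of (13) as $\alpha_tz_t^{3/2}Y_t$ when $z_t\le\zeta$, and set $Y_t=0$ otherwise. Then $Y_t$ is bounded and $\liminf\mathbb E_tY_t\ge2\beta A^{-1/2}m'-v'\sqrt\zeta>0$. By Lemma A.1, the partial sums of these terms are bounded below. The first term of (13) has a divergent sum, so $Z_t\to\infty$.

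Both cases contradict $z_t\le\zeta$. Finally, apply Lemma A.3(i) to $-Z_t$, for large $t$, with
$$B_t=\{\zeta/e\le z_t\le\zeta,\ v_t\le v',\ m_t\ge m'\}.$$
On $\mathcal S$, having $\liminf z_t<\zeta$ would require infinitely many $\delta$-climbs of $-Z_t$ for some $\delta>0$. Hence $\liminf z_t\ge z(v_+,m_-)$. Solving (3) gives (4). □

### A.7 Proof of Corollary 2.8

Let $S$ bound $\|\nabla^2\mathfrak L\|$ on the product of unit spheres. By scale invariance, it also bounds the Hessian wherever every layer has norm at least one. By orthogonality, the segment from $\mathbf u_t$ to $(\mathbf u_t^k-\gamma_t^k\mathbf h_t^k)_k$ lies in that region. Therefore
$$\mathfrak L(\mathbf u_{t+1})\le\mathfrak L(\mathbf u_t)-\sum_k\gamma_t^k\langle\nabla_k\mathfrak L(\mathbf u_t),\mathbf h_t^k\rangle+\frac{S\bar G^2}2\sum_k(\gamma_t^k)^2.$$
Sum over $t$ and apply Lemma A.1 to each inner product. Since $\mathfrak L$ is bounded and $\gamma_t^k=\Theta(t^{-c})$,
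$$n^{-c}\sum_{t\le n}\|\nabla\mathfrak L(\mathbf u_t)\|^2\le\sum_{t\le n}t^{-c}\|\nabla\mathfrak L(\mathbf u_t)\|^2=O\Big(\sum_{t\le n}t^{-2c}\Big).$$
Multiplying by $n^{c-1}$ gives both rates. □

### A.8 Proof of Theorem 2.9

*Part (a).* Since $\mathcal C\subseteq\mathcal A$, we have $Q_n:=\sum_{t\le n}\gamma_t^2\to\infty$. Put $\pi_t=\langle\mathbf u_t,\mathbf u^*\rangle$, which tends to $1$. By (5),
$$\pi_{t+1}\big(\sqrt{1+x_t^2}-1\big)=\pi_t-\pi_{t+1}-\gamma_t\langle\mathbf h_t,\mathbf u^*\rangle.$$
The left side sums to $(1+o(1))\sigma^2Q_n/2$. On the right, Lemma A.1 replaces $\mathbf h_t$ by $\nabla\mathfrak L(\mathbf u_t)$ at a total cost of $o(Q_n)$. Orthogonality and Taylor expansion at the nondegenerate point $\mathbf u^*$ give
$$-\langle\nabla\mathfrak L(\mathbf u_t),\mathbf u^*\rangle=\langle\nabla\mathfrak L(\mathbf u_t),\mathbf u_t-\mathbf u^*\rangle=(2+o(1))e_t,$$
with $e_t\ge0$ eventually. Hence

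$$\sum_{t\le n}\gamma_te_t\sim\frac{\sigma^2}4Q_n.\tag{14}$$

Let $N_n=\sum_{t\le n}\gamma_t/\sqrt t$. Suppose that eventually $\mathcal E_n\le\kappa\sigma/4$, with $0<\kappa<1$. By (14) and Cauchy–Schwarz,
$$(1+o(1))\,\sigma Q_n\le\kappa N_n\le\kappa\sqrt{Q_n(1+\log n)}.$$
So $V_n\sim\sigma^2Q_n\le(\kappa^2+o(1))\log n$. By (12), $N_n$ is bounded. The last display then makes $Q_n$ bounded, a contradiction. Thus $\limsup\mathcal E_n\ge\sigma/4$.

If $\sqrt t\,e_t\le M$ eventually, the numerator of $\mathcal E_n$ is at most $O(1)+MN_n$. It diverges by (14), so $N_n\to\infty$ and $\limsup\mathcal E_n\le M$. This proves the other inequality.

*Part (b).* For $a>1/2$, the root $z(v,m)$ does not depend on $m$. Theorem 2.7 gives $\gamma_t\sim z/\sqrt t$ with $z=\sqrt{a+1/2}/\sigma$. By (14), $\mathcal E_n\to\sigma^2z/4$.

*Part (c).* The hypothesis makes $\mathbf u^*$ the unique global minimizer. By Section A.6, with probability tending to one,
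$$\gamma_t\le\bar\alpha_t:=\min\{\bar\gamma,\ e^3Kt^{-c}\}\quad\text{for all }t,$$
where $\bar\gamma=\max\{2A/r_1,\ e^3Kt_0^{-c}\}\to0$ as $r_1\to\infty$.

For $\epsilon>0$, the gradient is bounded away from zero on the band $\epsilon\le e_t\le e_1+\delta$. By the descent inequality of Section A.7, there is $\gamma_\epsilon>0$ such that Lemma A.3 applies to $Z_t=e_t$, with $\omega_t=\gamma_t$, the envelope $\bar\alpha_t$, and
$$B_t=\{\gamma_t\le\min\{\bar\alpha_t,\gamma_\epsilon\},\ \ \epsilon\le e_t\le e_1+\delta\}.$$

First take $\epsilon=\delta/3$ and $r_1$ large. Exceeding $e_1+\delta$ then requires a $(\delta/3)$-climb. This has probability at most $\sum_s\exp(-\kappa'/\bar\alpha_s)$ for a constant $\kappa'>0$, which tends to zero by dominated convergence.

Now suppose that level is never exceeded, and fix any rational $\epsilon>0$. Theorem 2.7 gives $\sum\gamma_t=\infty$, so Lemma A.3(ii) gives $e_t<\epsilon$ infinitely often. Lemma A.3(i) then gives $\limsup e_t\le\epsilon$. Hence $e_t\to0$ and $\mathbf u_t\to\mathbf u^*$. □

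### A.9 Proof of Proposition 3.1

Equation (5) now holds with $q_tx_t$ replaced by $y_t=\beta R_tG_t\eta_t^2/r_t^3$. As in (6), $r_{t+1}^3\ge r_t^3-3\beta\bar R\bar G\eta_t^2$, so $\inf r_t>0$. Both $\sum y_t$ and $\sum x_t^2$ are therefore finite, and $\log r_t$ converges. □
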